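# How many gambles determine the lower prevision induced by a multi-valued mapping?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Miranda, de Cooman and Couso showed that the lower prevision induced by a multi-valued mapping is determined by its values on events when the initial lower probability is 2-monotone, and that coherence alone is not enough. We find, for finite spaces and coherent initial lower probabilities, how many gambles are needed in the worst case to replace the events. If the initial space has $m$ elements, the answer is $m^{(2+o(1))m}$ for multi-valued mappings and $m^{(1+o(1))m}$ for single-valued ones. If a sufficiently small error $\varepsilon>0$ is tolerated on $[0,1]$-valued gambles and $m\ge\varepsilon^{-3}$, the answers become $\varepsilon^{-m}$ and $\varepsilon^{-m/2}$, up to a factor $C^m$ with $C$ an absolute constant. Even on a final space with three elements, an exact description may require $m^{(1/2-o(1))m}$ gambles.

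**Keywords:** Coherence, credal set, lower prevision, multi-valued mapping, natural extension, polytope, random set.

**AMS Classification:** 68T37, 52B05, 52A27.

## 1 Introduction

A coherent lower prevision carries, in general, more information than its restriction to events ([16]). Models for which the two are equivalent are convenient, because on a finite space they can be stored as a list of betting rates, from which everything else follows by natural extension. Dempster's random sets ([4]) are of this kind.

Miranda, de Cooman and Couso ([11]) studied what a multi-valued mapping induces on its final space when the initial model is a coherent lower probability, and asked which part of the induced lower prevision is essential. Their Theorem 8 says that events suffice if the initial lower probability is 2-monotone. Their Example 2 shows that otherwise they may not, even for a single-valued mapping and a final field with three atoms. It is natural to try to recover the theorem by adding some further gambles to the events. This raises two questions: (i) how many gambles are needed to determine the induced lower prevision; and (ii) how many are needed if we accept a small error?

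We answer both for finite spaces, allowing the gambles to be tailored to the initial model and to the mapping. With $m$ initial points and a 2-monotone model, at most $2^m$ events suffice. Under coherence alone, the worst-case numbers are as follows.

| | single-valued mappings | multi-valued mappings |
|---|---|---|
| no error, $m\to\infty$ | $m^{(1+o(1))m}$ | $m^{(2+o(1))m}$ |
| small error $\varepsilon$, $m\geq\varepsilon^{-3}$ | $(\Theta(1)/\sqrt\varepsilon)^m$ | $(\Theta(1)/\varepsilon)^m$ |

So no family of exponential size can replace the events in an exact version of [11, Theorem 8]. In both regimes, passing to multi-valued mappings essentially squares the number of gambles.

For a precise initial model, the sufficient families of events are the core-determining classes of Galichon and Henry ([7]), and Luo and Wang ([10]) describe the smallest one. Derks and Kuipers ([5]) and Wallner ([17]) proved that the credal set of a coherent lower probability has at most $m!$ extreme points. Škulj has studied its normal cones ([15]), as well as the error made by keeping finitely many values of a lower prevision ([14]). For unrestricted coefficients, polytopes whose planar projections have very many edges are well known ([2], [3], [8]). The difficulty here is that every constraint must bound the probability of an event, and every auxiliary variable costs a point of the initial space. We know of no earlier superexponential lower bound in this setting. Our upper bound for approximation under single-valued mappings is a direct consequence of a theorem of Naszódi, Nazarov and Ryabogin ([12]).

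Section 2 fixes the notation and makes the questions precise. Section 3 deals with single-valued mappings. Section 4 contains the main result, on multi-valued ones. In Section 5 we show that the growth remains superexponential when the final space has three elements.

## 2 Basic notions

We refer to [16] for lower previsions and to [18] for standard facts about polytopes. All spaces are finite and all their subsets are events, so no questions of measurability arise. We identify a linear prevision with its mass function, denote by $\mathbb P(\Omega)$ the set of linear previsions on $\Omega$, and write $[n]=\{1,\dots,n\}$.

### 2.1 Induced lower previsions

Let $\underline P$ be a coherent lower probability on $\wp(\Lambda)$. Its credal set and its natural extension are

$$\mathscr M=\{Q\in\mathbb P(\Lambda)\colon Q(A)\ge\underline P(A)\text{ for all }A\subseteq\Lambda\},\qquad \underline E(Y)=\min_{Q\in\mathscr M}Q(Y).$$

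Any non-empty set of linear previsions defined by lower and upper bounds on the probabilities of events is the credal set of a coherent lower probability, namely its lower envelope on events. All our examples are specified in this way.

Let $\Gamma\colon\Lambda\to\wp(\Omega)$ have non-empty values. Following [11], the *lower inverse* of a gamble $X$ on $\Omega$ and its *induced lower prevision* are

$$X_\circ(\lambda)=\min_{\omega\in\Gamma(\lambda)}X(\omega),\qquad \underline P_\circ(X)=\underline E(X_\circ).$$

We denote the credal set of $\underline P_\circ$ by $\mathscr M_\circ$.

**Lemma 1.** *$\mathscr M_\circ$ consists of the linear previsions $\sum_\lambda Q(\lambda)R_\lambda$, where $Q\in\mathscr M$ and each $R_\lambda\in\mathbb P(\Omega)$ is concentrated on $\Gamma(\lambda)$.*

*Proof.* These are the $\Omega$-marginals of the mass functions on $\{(\lambda,\omega)\colon\omega\in\Gamma(\lambda)\}$ whose $\Lambda$-marginal lies in $\mathscr M$. They therefore form a polytope. Its lower envelope is $\underline P_\circ$, and a compact convex set is determined by its lower envelope. □

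### 2.2 Sufficient sets of gambles

Suppose that we keep the values of $\underline P_\circ$ only on a finite set $\mathscr H$ of gambles on $\Omega$. Their natural extension $\underline E_{\mathscr H}$ is the lower envelope of

$$\mathscr M_{\mathscr H}=\{R\in\mathbb P(\Omega)\colon R(X)\ge\underline P_\circ(X)\text{ for all }X\in\mathscr H\}.$$

**Definition 1.** Let $\varepsilon\ge0$. We call $\mathscr H$ *$\varepsilon$-sufficient* if $\underline P_\circ(X)-\underline E_{\mathscr H}(X)\le\varepsilon$ for every gamble $0\le X\le1$. The smallest size of such a set is denoted by $\nu_\varepsilon(\underline P,\Gamma)$. We let $N_\varepsilon(m)$ be the supremum of $\nu_\varepsilon(\underline P,\Gamma)$ over all $\Lambda$ with at most $m$ elements and all $\underline P$, $\Omega$ and $\Gamma$ as above. The same supremum over single-valued mappings is denoted by $S_\varepsilon(m)$.

In particular, $\mathscr H$ is $0$-sufficient if and only if $\mathscr M_{\mathscr H}=\mathscr M_\circ$.

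If $\underline P$ is 2-monotone, the events are $0$-sufficient by [11, Theorem 8]. An event $A$ contains the union of those $\Gamma(\lambda)$ that it includes, and this union has the same lower inverse as $A$. Hence unions of values of $\Gamma$ suffice, and $\nu_0(\underline P,\Gamma)\le2^{|\Lambda|}$.

### 2.3 Two counting devices

The first device is a version of the hiding sets of Kaibel and Weltge ([9]). The second is the usual greedy construction of a code.

**Lemma 2.** *Let $R_1,\dots,R_N\in\mathbb P(\Omega)$. Assume that (a) for each $i$ there is a gamble $0\le X\le1$ with $R_i(X)<\underline P_\circ(X)-\varepsilon$; and (b) $(R_i+R_j)/2\in\mathscr M_\circ$ whenever $i\ne j$. Then $\nu_\varepsilon(\underline P,\Gamma)\ge N$.*

*Proof.* Let $\mathscr H$ be $\varepsilon$-sufficient. By (a), $R_i\notin\mathscr M_{\mathscr H}$, so $R_i(X_i)<\underline P_\circ(X_i)$ for some $X_i\in\mathscr H$. By (b), the $X_i$ are all different. □

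**Lemma 3.** *Every finite $\mathscr A\subseteq\mathbb Z^d$ has a subset $\mathscr C$ with $|\mathscr C|\ge6^{-d}|\mathscr A|$ such that $\|a-a'\|_1\ge d$ for all distinct $a,a'\in\mathscr C$.*

*Proof.* The number of $z\in\mathbb Z^d$ with $\|z\|_1\le d$ is at most $2^d\sum_z2^{-\|z\|_1}=6^d$. Take for $\mathscr C$ a maximal subset with the required separation. The balls of radius $d$ around its elements cover $\mathscr A$. □

## 3 A first step: single-valued mappings

We start with the upper bounds. The following lemma is a simple counterpart, for faces of all dimensions, of the bound on extreme points in [5] and [17].

**Lemma 4.** *If $|\Lambda|=m$, then $\mathscr M$ has at most $m^m$ non-empty faces.*

*Proof.* Let $F$ be a non-empty face, and let $\mathscr T$ be the set of events $A$ such that $Q(A)=\underline P(A)$ for all $Q\in F$. These equalities define $F$ within $\mathscr M$. Choose $A_1,\dots,A_s\in\mathscr T$, with $s\le m-1$, whose indicators together with the constants span all the indicators of events in $\mathscr T$.

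A linear prevision $Q\in\mathscr M$ minimises $Q(\sum_iI_{A_i})$ if and only if $Q(A_i)=\underline P(A_i)$ for all $i$. It then agrees with the elements of $F$ on all of $\mathscr T$, so it belongs to $F$. Thus $F$ is the set of minimisers of a gamble with values in $\{0,\dots,m-1\}$, and there are $m^m$ such gambles. □

We also use the main theorem of [12]: *there is an absolute constant $C_0$ such that, for every convex body $K\subseteq\mathbb R^d$ with centroid at the origin and every $\varepsilon\in(0,\frac12)$, some polytope $L$ with at most $C_0^d\varepsilon^{-(d-1)/2}$ vertices satisfies $(1-\varepsilon)K\subseteq L\subseteq K$.* From now on, $\Omega_0=\bigcup_\lambda\Gamma(\lambda)$.

**Proposition 5.** *We have $S_0(m)\le m^m+2m$. For $0<\varepsilon<\frac12$, we have $S_\varepsilon(m)\le(C_0/\sqrt\varepsilon)^m+2m$.*

*Proof.* For a single-valued mapping, $|\Omega_0|\le m$. Hence $I_{\Omega_0}$ and at most $2(m-1)$ further gambles confine $\mathscr M_{\mathscr H}$ to the affine hull of $\mathscr M_\circ$. By Lemma 1, $\mathscr M_\circ$ is a linear image of $\mathscr M$, so its facets have distinct faces of $\mathscr M$ as inverse images. Adding one gamble for each facet and using Lemma 4 gives the first bound.

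For the second, we may assume that $\mathscr M_\circ$ is not a single point. Place the origin of its affine hull at its Santaló point $R_0$, so that its polar body $K$ has centroid at the origin ([13]). Let $L$ be as in the theorem quoted above. The polar of $L$ contains $\mathscr M_\circ$ and is contained in $(1-\varepsilon)^{-1}\mathscr M_\circ$. Add one gamble for each facet of this polar. Then every $R\in\mathscr M_{\mathscr H}$ satisfies $(1-\varepsilon)R+\varepsilon R_0\in\mathscr M_\circ$, whence $\underline P_\circ(X)\le R(X)+\varepsilon$ for $0\le X\le1$. □

One example shows that both bounds are nearly attained. Its mapping does nothing but merge a few points.

*Example 1.* Let $n\ge16$, $\ell\ge1$ and $d=(n+1)\ell$, and let $D$ have $d$ elements. Put $\Lambda=D\cup\{t_1,\dots,t_n\}$ and $\Omega=D\cup\{t\}$. The mapping is the identity on $D$ and sends each $t_j$ to $t$.

Call $a\colon D\to\{0,\dots,n\}$ *balanced* if it takes each value $\ell$ times. There are $d!/(\ell!)^{n+1}\ge((n+1)/e)^d$ balanced maps. Let $s_j$ be the sum of the $j\ell$ largest values of a balanced map $a$. Since $a$ is the sum of the indicators of its $n$ level sets, $\sum_{j=1}^ns_j=\|a\|_2^2$.

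Fix $\tau>0$ and a set $\mathscr C$ of at least two balanced maps such that $\|a-a'\|_2^2\ge8\tau$ for distinct $a,a'\in\mathscr C$. Put $\kappa=1/(nd/2+\tau)$, and define $\mathscr M$ by

$$Q(B\cup\{t_j\})\le\kappa s_j\qquad\text{for all }j\in[n]\text{ and }B\subseteq D\text{ with }|B|=j\ell.\tag{1}$$

For $a\in\mathscr C$, let $R_a\in\mathbb P(\Omega)$ give mass $\kappa a(\lambda)$ to each $\lambda\in D$ and mass $\kappa\tau$ to $t$.

We first check condition (b) of Lemma 2, which also shows that $\mathscr M\neq\emptyset$. Let $x=(a+a')/2$ for distinct $a,a'\in\mathscr C$. Choose $B_1\subset\dots\subset B_n$ such that $B_j$ has $j\ell$ elements and carries the $j\ell$ largest values of $x$. The map $b=\sum_jI_{B_j}$ is balanced. The numbers $\sigma_j=s_j-\sum_{\lambda\in B_j}x(\lambda)$ are non-negative, and since $a$, $a'$ and $b$ have the same norm,

$$\sum_{j=1}^n\sigma_j=\|b\|_2^2-\langle b,x\rangle=\frac{\|a-b\|_2^2+\|a'-b\|_2^2}{4}\ge\frac{\|a-a'\|_2^2}{8}\ge\tau .$$

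Choose $\tau_j\in[0,\sigma_j]$ with sum $\tau$. The mass function equal to $\kappa x$ on $D$ and to $\kappa\tau_j$ at $t_j$ satisfies (1), and its image is $(R_a+R_{a'})/2$.

For condition (a), let $Z$ be the gamble equal to $a$ on $D$ and to $1$ at $t$. Adding the inequalities (1) for the level sets of $a$ gives $R(Z)\le\kappa\|a\|_2^2$ for all $R\in\mathscr M_\circ$. On the other hand, $R_a(Z)=\kappa\|a\|_2^2+\kappa\tau$. Applying Lemma 2 with $X=1-Z/n$, we find that

$$\nu_\varepsilon(\underline P,\Gamma)\ge|\mathscr C|\qquad\text{whenever }0\le\varepsilon<\kappa\tau/n.\tag{2}$$

♦

**Theorem 6.** *There are absolute positive constants $c$, $C$, $\varepsilon_0$ and $m_0$ such that:*

*(i) if $m\ge m_0$, then $(cm/\ln m)^m\le S_0(m)\le m^m+2m$;*

*(ii) if $0<\varepsilon\le\varepsilon_0$ and $m\ge\varepsilon^{-3}$, then $(c/\sqrt\varepsilon)^m\le S_\varepsilon(m)\le(C/\sqrt\varepsilon)^m$.*

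*Proof.* The upper bounds follow from Proposition 5. For the lower bounds we use Example 1 with $\ell=\lfloor(m-n)/(n+1)\rfloor$, so that $|\Lambda|\le m$ and $d\ge m-2n$.

For (i), take $n=\lfloor m/\ln m\rfloor$ and $\tau=1/8$, and let $\mathscr C$ contain all balanced maps.

For (ii), take $n=\lfloor1/\sqrt{6\varepsilon}\rfloor$ and $\tau=d/8$, and obtain $\mathscr C$ by applying Lemma 3 to the balanced maps. This is allowed because $\|z\|_2^2\ge\|z\|_1$ for integer vectors. Here $\kappa\tau/n=1/(n(4n+1))>\varepsilon$.

For suitable $m_0$ and $\varepsilon_0$, we have in both cases $n\ge16$, $\ell\ge1$ and $n\ln n\le m$. Moreover, $|\mathscr C|\ge((n+1)/(6e))^d>1$. Consequently,

$$|\mathscr C|\ge n^{m-2n}(6e)^{-m}\ge\big(n/(6e^3)\big)^m,$$

and Eq. (2) completes the proof. □

## 4 Multi-valued mappings

When $\Gamma$ is multi-valued, the final space may be arbitrarily large and the map $X\mapsto X_\circ$ is no longer linear. We shall see that the number of gambles is still bounded in terms of $m$, but is much larger.

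### 4.1 Upper bounds

For a gamble $Y$ on $\Lambda$, let $Y^\uparrow(\omega)=\max\{Y(\lambda)\colon\omega\in\Gamma(\lambda)\}$ on $\Omega_0$, and $Y^\uparrow=0$ elsewhere. Then $(Y^\uparrow)_\circ\ge Y$, and $Y\le X_\circ$ implies $Y^\uparrow\le X$ on $\Omega_0$. In particular, if $\mathscr H$ contains $I_{\Omega_0}$ and $Y^\uparrow$, then

$$R(\Omega_0)=1\quad\text{and}\quad R(Y^\uparrow)\ge\underline E(Y)\qquad\text{for all }R\in\mathscr M_{\mathscr H}.\tag{3}$$

**Proposition 7.** *We have $N_0(m)\le m^{2m}$. For $\varepsilon>0$, we have $N_\varepsilon(m)\le\lceil1/\varepsilon\rceil^m$.*

*Proof.* Fix $\lambda_0\in\Lambda$, and work in the space of gambles that vanish at $\lambda_0$. For a non-empty face $F$ of $\mathscr M$ and a weak order $\preceq$ on $\Lambda$, consider the cone

$$\{Y\colon Q(Y)=\underline E(Y)\text{ for all }Q\in F\}\cap\{Y\colon\lambda\preceq\lambda'\Rightarrow Y(\lambda)\le Y(\lambda')\}.$$

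These cones form the common refinement of the normal fan of $\mathscr M$ and the fan of weak orders. They cover the space, they are pointed, and their faces are again cones of this form. Each is therefore generated by the one-dimensional cones of this form that it contains.

There are at most $m^m$ weak orders, and the trivial one gives the cone $\{0\}$. By Lemma 4, fewer than $m^{2m}$ of the cones are one-dimensional. Choose a generator $Y_k$ of each, and let $\mathscr H$ consist of $I_{\Omega_0}$ and the $Y_k^\uparrow$.

Given $X$, write $X_\circ=\alpha+\sum_k\theta_kY_k$, where $\alpha$ is constant, $\theta_k\ge0$, and the $Y_k$ that occur lie in a single cone. Both $\underline E$ and $Y\mapsto Y^\uparrow$ are linear on that cone. By Eq. (3), every $R\in\mathscr M_{\mathscr H}$ satisfies

$$R(X)\ge R\big((X_\circ)^\uparrow\big)=\alpha+\sum_k\theta_kR(Y_k^\uparrow)\ge\alpha+\sum_k\theta_k\underline E(Y_k)=\underline P_\circ(X).$$

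For the second bound, put $h=\lceil1/\varepsilon\rceil$. Let $\mathscr H$ consist of $I_{\Omega_0}$ and the gambles $Y^\uparrow$ for all non-zero $Y$ with values in $\{0,1/h,\dots,(h-1)/h\}$. If $0\le X\le1$, some $Y$ with values in this grid satisfies $Y\le X_\circ\le Y+\varepsilon$. Since Eq. (3) also holds for $Y=0$, every $R\in\mathscr M_{\mathscr H}$ satisfies $R(X)\ge R(Y^\uparrow)\ge\underline E(Y)\ge\underline P_\circ(X)-\varepsilon$. □

### 4.2 Can we do better than a grid?

The last argument simply tabulates all gambles on a grid, and it would work for any coherent lower prevision on $\Lambda$. It is nevertheless essentially optimal for lower probabilities.

*Example 2.* Let $d\ge n\ge16$, let $D$ have $d$ elements, and put $J=\{0,\dots,n\}$. Let $\Lambda$ be the disjoint union of $D$ and $J\times[n]$, let $\Omega=D\times J$, and define

$$\Gamma(\lambda)=\{\lambda\}\times J\quad\text{for }\lambda\in D,\qquad\Gamma(i,k)=D\times\{i\}\quad\text{for }(i,k)\in J\times[n].$$

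The average of a map $a\colon D\to J$ has $nd+1$ possible values. By Lemma 3, there is a set $\mathscr C$ of such maps, with a common average $s$ and mutual $\ell_1$-distances at least $d$, such that

$$|\mathscr C|\ge\frac{(n+1)^d}{6^d(nd+1)}>1.\tag{4}$$

Define $\mathscr M$ by the following assessments on events:

$$\begin{aligned}
Q(\{\lambda\})&=\tfrac1{2d}&&\text{for all }\lambda\in D,\\
Q(\{(i,k_i)\colon i\in J\})&=\tfrac1{2n}&&\text{for all }k_0,\dots,k_n\in[n],\\
Q(\{(i,k)\colon k\le i\})&\ge\tfrac{s}{2n}+\tfrac1{4n}.
\end{aligned}$$

By comparing sequences $k_0,\dots,k_n$ that differ in one place, we see that the second line holds exactly when $Q(i,k)=p_i/n$ for numbers $p_i$ with sum $\frac12$. The third line then reads

$$\sum_{i\in J}ip_i\ge\frac s2+\frac14.\tag{5}$$

For $a\in\mathscr C$, let $R_a$ be uniform on $\{(\lambda,a(\lambda))\colon\lambda\in D\}$. Take distinct $a,a'\in\mathscr C$, and let $a^-$ and $a^+$ be their pointwise minimum and maximum. Put $p_i=|\{\lambda\colon a^+(\lambda)=i\}|/(2d)$. Then

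$$\sum_iip_i=\frac1{2d}\Big(sd+\frac{\|a-a'\|_1}{2}\Big)\ge\frac s2+\frac14,$$

so these numbers define an element of $\mathscr M$. Let each $\lambda\in D$ send its mass to $(\lambda,a^-(\lambda))$. Let the points $(i,k)$ spread their total mass $p_i$ evenly over the $(\lambda,i)$ with $a^+(\lambda)=i$. The result is $(R_a+R_{a'})/2$, which therefore lies in $\mathscr M_\circ$ by Lemma 1.

Next, consider $X(\lambda,i)=\max\{i,a(\lambda)\}/n$, which takes values in $[0,1]$. We have $X_\circ(\lambda)=a(\lambda)/n$ on $D$, and $X_\circ(i,k)\ge i/n$. By Eq. (5),

$$\underline P_\circ(X)\ge\frac sn+\frac1{4n}=R_a(X)+\frac1{4n}.$$

Lemma 2 now gives $\nu_\varepsilon(\underline P,\Gamma)\ge|\mathscr C|$ for all $\varepsilon<1/(4n)$. ♦

### 4.3 Exact descriptions

The bound $m^{2m}$ is a product of a number of faces and a number of weak orders. To approach it, we need a model in which the two can be chosen almost independently.

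We use layers of constraints, each of which describes a permutohedron whose shape depends on the next layer. This is a deformed product in the spirit of [2], and it has the repeated folding effect exploited in [3]. We then use the mapping to force a gamble to take equal values at chosen points. For each choice of permutations and each choice of ties, exactly one non-constant gamble will survive, up to a positive affine transformation.

Let $n\ge2$ and $r\ge1$. The space $\Lambda$ is the union of $r+3$ disjoint *groups* of $n+1$ points:

$$G_j=\{g^j_0,\dots,g^j_n\}\ \ (1\le j\le r+1),\qquad U=\{u_0,\dots,u_n\},\qquad W=\{w_0,\dots,w_n\}.$$

Let $P_0$ be uniform on $\Lambda$, and write mass functions as $Q=P_0+\kappa q$. The positive constants $\kappa,\beta_1,\dots,\beta_r$ will be chosen below. The set $\mathscr M$ is defined by the following conditions:

C1. $q$ has sum zero on each group;

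C2. $q(g^{j+1}_{|B|})-\sum_{i\in B}q(g^j_i)\ge\beta_j|B|^2$ for all $j\in[r]$ and non-empty $B\subseteq[n]$;

C3. $q(w_k)+\sum_{i=k}^nq(u_i)\ge0$ for all $k\in[n]$.

Under C1, the left-hand side of C2 is the sum of $q$ over the event $\{g^{j+1}_{|B|}\}\cup(G_j\setminus\{g^j_i\colon i\in B\})$. So $\mathscr M$ is defined by bounds on probabilities of events.

**Lemma 8.** *The constants can be chosen so that, for every sequence $\pi=(\pi_1,\dots,\pi_r)$ of permutations of $[n]$, there is a strictly positive $Q_\pi\in\mathscr M$ with the following property: all inequalities C3 are tight, and C2 is tight exactly when $B=\{i\colon\pi_j(i)\le k\}$ for some $k\in[n]$.*

*Proof.* Put $q=0$ on $U\cup W\cup G_{r+1}$, and proceed downwards from $j=r$. Suppose that $q$ has been defined on $G_{j+1}$ for each of the finitely many $\pi$. Choose $\beta_j$ greater than twice the largest absolute value that it takes there for any $\pi$.

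For a given $\pi$, set $h_0=0$ and $h_k=q(g^{j+1}_k)-\beta_jk^2$ for $k\in[n]$. The choice of $\beta_j$ gives $h_{k+1}-2h_k+h_{k-1}<0$ for $1\le k<n$, so the increments $h_k-h_{k-1}$ are strictly decreasing. Define

$$q(g^j_i)=h_{\pi_j(i)}-h_{\pi_j(i)-1}\quad(i\in[n]),\qquad q(g^j_0)=-h_n.$$

Then C1 holds on $G_j$. For non-empty $B\subseteq[n]$ we have $\sum_{i\in B}q(g^j_i)\le h_{|B|}$, which is C2. Equality holds exactly when $B$ selects the $|B|$ largest increments. Finally, take $\kappa$ so small that $Q_\pi=P_0+\kappa q$ is strictly positive for every $\pi$. □

Let $\underline P$ be the resulting coherent lower probability. For a sequence $a=(a_2,\dots,a_{r+1})$ of maps $a_j\colon[n]\to[n]$, let $\mathscr G_a$ be the graph on $\Lambda$ that joins

- $u_0$ to $w_0$ and to every $g^j_0$;
- $u_1$ to $w_k$, for every $k\in[n]$;
- $g^j_i$ to $u_{a_j(i)}$, for $2\le j\le r+1$ and $i\in[n]$.

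**Definition 2.** A gamble $Y$ on $\Lambda$ is *adapted* to $(\pi,a)$ if $Q_\pi(Y)=\underline E(Y)$ and $Y$ takes the same value at both ends of each edge of $\mathscr G_a$.

**Lemma 9.** *For each $(\pi,a)$ there is an adapted gamble $Y_{\pi,a}$, with $Y_{\pi,a}(u_0)=0$ and $Y_{\pi,a}(u_1)=1$, such that every adapted gamble equals $\alpha+tY_{\pi,a}$ for some real $\alpha$ and $t\ge0$. Different pairs $(\pi,a)$ give different gambles $Y_{\pi,a}$.*

*Proof.* Since $Q_\pi$ is strictly positive, linear programming duality shows that $Q_\pi(Y)=\underline E(Y)$ if and only if $Y$ is the sum of two terms: a gamble that is constant on each group, and a non-negative combination of the coefficient vectors of the tight inequalities in C2 and C3.

The points with index $0$ do not occur in C2 or C3. The edges of the first kind therefore say that all group constants have the same value $\alpha$. After subtracting it, we are left with

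$$Y(w_i)=\eta_i,\qquad Y(u_i)=\eta_1+\dots+\eta_i,\qquad Y(g^j_i)=\mu^{j-1}_i-\sum_{k=\pi_j(i)}^n\mu^j_k\tag{6}$$

for $i\in[n]$ and $1\le j\le r+1$. Here $\eta_k\ge0$ are the multipliers of C3, and $\mu^j_k\ge0$ is the multiplier of the tight inequality C2 in layer $j$ with $|B|=k$. We put $\mu^0_i=0$, and the last sum is absent for $j=r+1$.

The edges of the second kind say that all $\eta_i$ have a common value $t\ge0$, so that $Y(u_i)=it$. Those of the third kind then say that

$$\mu^r_i=t\,a_{r+1}(i),\qquad\mu^{j-1}_i=t\,a_j(i)+\sum_{k=\pi_j(i)}^n\mu^j_k\quad(2\le j\le r).$$

These equations have a unique solution. It is proportional to $t$, and strictly positive when $t=1$. Taking $t=1$ in Eq. (6) defines $Y_{\pi,a}$ and proves the first statement.

It remains to recover $(\pi,a)$ from $Y=Y_{\pi,a}$. First, $a_j(i)=Y(g^j_i)$. Next, suppose that $\mu^{j-1}$ is known for some $j\in[r]$, as it is for $j=1$. By Eq. (6), we then know the $n$ numbers $\sum_{k\ge\pi_j(i)}\mu^j_k$, $i\in[n]$. Since all $\mu^j_k$ are positive, these numbers are distinct and their order determines $\pi_j$. The smallest of them and their successive differences determine $\mu^j$. Induction on $j$ completes the proof. □

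**Proposition 10.** *Let $\underline P$ be as above, let $\Omega$ be the set of subsets of $\Lambda$ with one or two elements, and let $\Gamma(\lambda)=\{\omega\in\Omega\colon\lambda\in\omega\}$. Then $\nu_0(\underline P,\Gamma)\ge(n!\,n^n)^r$.*

*Proof.* Let $\mathscr H$ be $0$-sufficient, and fix $(\pi,a)$. Let each $\lambda$ spread the mass $Q_\pi(\lambda)$ evenly over $\{\lambda\}$ and the edges of $\mathscr G_a$ that contain $\lambda$. By Lemma 1, this defines an element $R$ of $\mathscr M_\circ$. For every gamble $X$ on $\Omega$,

$$R(X)\ge Q_\pi(X_\circ)\ge\underline E(X_\circ)=\underline P_\circ(X).$$

Suppose that $R(X)=\underline P_\circ(X)$. Then both inequalities are equalities, and the first forces $X(\omega)=X_\circ(\lambda)$ whenever $\lambda$ sends mass to $\omega$. Hence

$$R(X)=\underline P_\circ(X)\ \Longrightarrow\ X_\circ\text{ is adapted to }(\pi,a)\text{ and }X(\{\lambda\})=X_\circ(\lambda)\text{ for all }\lambda.\tag{7}$$

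For small $\delta>0$, let $R^\delta$ be obtained from $R$ by moving mass $\delta$ from $\{u_1\}$ to $\{u_0\}$. The gamble $Z=Y_{\pi,a}^\uparrow$ satisfies $Z_\circ=Y_{\pi,a}$ and $R(Z)=Q_\pi(Y_{\pi,a})=\underline P_\circ(Z)$. So $R^\delta(Z)=\underline P_\circ(Z)-\delta$, and $R^\delta\notin\mathscr M_\circ=\mathscr M_{\mathscr H}$.

As $\mathscr H$ is finite, a single $X\in\mathscr H$ satisfies $R^\delta(X)<\underline P_\circ(X)\le R(X)$ for arbitrarily small $\delta$. It follows that $R(X)=\underline P_\circ(X)$ and $X(\{u_1\})>X(\{u_0\})$. By (7) and Lemma 9,

$$Y_{\pi,a}=\frac{X_\circ-X_\circ(u_0)}{X_\circ(u_1)-X_\circ(u_0)}.$$

Thus $X$ determines $(\pi,a)$, and there are $(n!\,n^n)^r$ such pairs. □

We can now state the main result.

**Theorem 11.** *There are absolute positive constants $c$, $\varepsilon_0$ and $m_0$ such that:*

*(i) if $m\ge m_0$, then $(cm/\ln m)^{2m}\le N_0(m)\le m^{2m}$;*

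*(ii) if $0<\varepsilon\le\varepsilon_0$ and $m\ge\varepsilon^{-3}$, then $(c/\varepsilon)^m\le N_\varepsilon(m)\le\lceil1/\varepsilon\rceil^m$.*

*Both lower bounds hold already for final spaces with at most $m^2$ elements.*

*Proof.* The upper bounds are those of Proposition 7.

For (i), apply Proposition 10 with $r=\lfloor\ln m\rfloor$ and $n=\lfloor m/(r+3)\rfloor-1$. Then $|\Lambda|\le m$, $n=(1+o(1))m/\ln m$ and $rn=m-O(m/\ln m)$. Consequently,

$$(n!\,n^n)^r\ge(n^2/e)^{rn}\ge n^{2m}e^{-O(m)}.$$

For (ii), apply Example 2 with $n=\lfloor1/(5\varepsilon)\rfloor$ and $d=m-n(n+1)$. If $\varepsilon_0\le1/80$, then $n\ge16$. Since $m\ge125n^3$, we have $d\ge n$, $(n+1)^{n(n+1)}\le e^m$ and $nd+1\le e^m$. As $\varepsilon<1/(4n)$, Eq. (4) gives

$$N_\varepsilon(m)\ge\Big(\frac{n+1}{6e^2}\Big)^m\ge\Big(\frac1{30e^2\varepsilon}\Big)^m.$$

In both constructions $|\Omega|\le m^2$. □

## 5 A final space with three elements

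The final field in [11, Example 2] has only three atoms, whereas our final spaces have grown with $m$. One might suspect that this growth is the cause of the superexponential bounds. The next theorem shows that it is not.

Its proof uses a deformed product of polygons, as in [2]. That construction needs large integer coefficients, and we must express these through events with very few additional points. We do so with lines in a finite plane, borrowing the idea of disjoint recovery sets from coding theory (see for instance [6]). A related phenomenon is that $m\times m$ matrices of zeros and ones can have inverses with entries of size $m^{(1/2+o(1))m}$, as shown by Alon and Vũ ([1]).

**Theorem 12.** *There are coherent lower probabilities $\underline P$ on spaces with at most $m$ elements, and single-valued mappings $\Gamma$ to a space with three elements, such that $\nu_0(\underline P,\Gamma)\ge m^{(1/2-o(1))m}$ as $m\to\infty$.*

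*Proof.* Let $p$ be a large prime and $k=\lfloor p/\ln p\rfloor$. Consider the $kp$ lines of $\mathbb F_p^2$ with slope in $\{0,\dots,k-1\}$. Let $\Pi$ consist of $\mathbb F_p^2$, one additional point $z_L$ for each of these lines $L$, and one last point $z$. The space $\Lambda$ is the union of four disjoint copies of $\Pi$.

Write $Q=P_0+\kappa q$ with $P_0$ uniform, and let $q(A)$ be the sum of $q$ over $A$. On each copy we impose

$$q(L\cup\{z_L\})=0\ \text{ for all }L,\qquad q(\Pi)=0.\tag{8}$$

These equations leave the values of $q$ on $\mathbb F_p^2$ free, and determine the others.

We first show how to obtain integer coefficients. Let $g\in\mathbb F_p^2$ and $0\le h\le k$, and choose $h$ of our lines through $g$. The corresponding sets $(L\cup\{z_L\})\setminus\{g\}$ are pairwise disjoint. By Eq. (8), their union $A$ satisfies

$$q(A)=-h\,q(g),\qquad q(\Pi\setminus A)=h\,q(g).\tag{9}$$

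Put $r=2p^2-1$, and arrange the $4p^2$ free values into pairs $x_j=(x_{j,0},x_{j,1})$ for $1\le j\le r+1$. Do so in such a way that the copy containing $x_{j,e}$ is determined by $e$ and the parity of $j$. The four components of $x_j$ and $x_{j+1}$ then belong to different copies. By Eq. (9), any linear inequality in them with integer coefficients in $[-k,k]$ is a bound on the probability of an event.

Next we define the model. Let $v_0,\dots,v_K$ be the vectors in $[k]^2$ with coprime components, in order of slope. Their number is at least $k^2(1-\sum_{h\ge2}h^{-2})\ge k^2/3$. Write $e(i)=i\bmod2$. Define $\mathscr M$ by Eq. (8), the condition $x_{r+1}=0$, and

$$\langle v_i,x_j\rangle-x_{j+1,e(i)}\ge-\beta_j\|v_i\|_2\qquad(0\le i\le K,\ j\in[r]).\tag{10}$$

When $x_{j+1}=0$, the boundary lines of (10) in the $x_j$-plane are tangent to a circle of radius $\beta_j$. Any two consecutive ones meet at a point where all the other inequalities of layer $j$ are strict. This remains true as long as $x_{j+1}/\beta_j$ is small enough.

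We can therefore choose $\beta_r,\dots,\beta_1$ in turn, each large enough, so that the following holds. For every $\iota=(i_1,\dots,i_r)\in[K]^r$ there is a solution $x(\iota)$ whose tight inequalities in layer $j$ are exactly those with indices $i_j-1$ and $i_j$. Take $\kappa>0$ so small that all these solutions give strictly positive mass functions.

Let the mapping send the two points that carry $x_{1,0}$ and $x_{1,1}$ to two different elements of $\Omega$, and all other points to the third. Then $\mathscr M_\circ$ is affinely equivalent to the polygon of feasible values of $x_1$.

To count its vertices, fix $\iota$. Put $y_{r+1}=(1,1)$ and

$$y_j=\sum_{i\in\{i_j-1,\,i_j\}}y_{j+1,e(i)}\,v_i\qquad(j=r,\dots,1).$$

All these vectors are strictly positive. Multiply the $2r$ inequalities that are tight at $x(\iota)$ by the weights $y_{j+1,e(i)}$, and add them. The left-hand sides sum to

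$$\sum_{j=1}^r\big(\langle y_j,x_j\rangle-\langle y_{j+1},x_{j+1}\rangle\big)=\langle y_1,x_1\rangle.$$

So a feasible $x$ minimises $\langle y_1,x_1\rangle$ if and only if all $2r$ inequalities are tight. Since $x_{r+1}=0$ and consecutive $v_i$ are linearly independent, this means that $x=x(\iota)$. Hence $x_1(\iota)$ is a vertex of the polygon, and $x(\iota)$ is its only inverse image. Different $\iota$ have different tight inequalities, and therefore give different vertices.

The polygon thus has at least $K^r$ edges. Since $\mathscr M_{\mathscr H}$ is a triangle cut by at most $|\mathscr H|$ half-planes, $\nu_0(\underline P,\Gamma)\ge K^r-3$.

Finally, $|\Lambda|=4(p^2+kp+1)=(4+o(1))p^2$ and $r\ln K=(4+o(1))p^2\ln p$. Given $m$, take the largest prime for which $|\Lambda|\le m$. The ratio of consecutive primes tends to $1$, so $m=(4+o(1))p^2$ and $r\ln K=(\frac12+o(1))m\ln m$. □

## 6 Conclusions

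We have measured the cost of removing 2-monotonicity from [11, Theorem 8]. With it, $2^m$ betting rates describe the induced lower prevision. Without it, $m^{(2+o(1))m}$ buying prices are needed in the worst case, however the gambles are chosen. One factor $m^m$ comes from the faces of the initial credal set, and is already present for single-valued mappings. The other comes from the minimum in the definition of the lower inverse. For a fixed small error and large $m$, no choice of gambles improves on a plain grid by more than a constant factor per initial point in the worst case.

These results concern descriptions by assessments on the final space. A single value of $\underline P_\circ$ can still be computed from a linear programme with $m$ variables and about $2^m$ constraints. Keeping the initial model together with the mapping can therefore be far more economical than recording what they induce.

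Two questions remain open. For single-valued mappings to a space with three elements, Proposition 5 and Theorem 12 only place the worst case between $m^{(1/2-o(1))m}$ and $m^{(1+o(1))m}$. We have also not determined how the approximate regime passes into the exact one when $0<\varepsilon<m^{-1/3}$.
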